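# Minimax Simulation Cost of Posterior Inference with Generalized Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) surrogates give consistent posteriors even when a simulator and the real sensors observe different linear functionals of a black box. We determine how many simulator runs such inference requires. Suppose the black box has smoothness $s$, the sensors read derivatives of order $m$, and the simulator returns noisy derivatives up to order $r\le m$. After $n$ runs, the posterior expectation of every smooth non-constant summary has minimax error of order $n^{-\min\{1/2,\,(s-m)/(s-r)\}}$, with one factor $\log n$ where the two exponents meet. The exponent does not depend on the dimension. In contrast, the GP surrogate evidence faces a barrier that tends to $n^{-1/3}$ in high dimension, for every kernel and non-adaptive design. We also characterize the optimal error for arbitrary kernels and bounded functionals.

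## 1 Introduction

Bayesian inference about a physical system often involves a *black box* $f_*$ that is accessible only through a costly, noisy simulator. A standard remedy is to fit a GP to the simulator output and use it to approximate the posterior of the unknown parameter $\theta$ [2–4]. Chen and Fisher [1] proved that the resulting posterior expectations are consistent under *generalized observations*, that is, linear functionals of $f_*$. The simulated and real functionals may differ: a simulator of function values can support inference from a gradient sensor.

Consistency leaves the practical questions open. How many runs does a given accuracy require, what does a mismatch between simulator and sensor cost, and does a GP surrogate use the runs well? Our main result answers the first two for derivative observations. With $s,m,r$ as above, the smallest worst-case error achievable from $n$ runs is of exact order

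$$
\rho_n=\begin{cases} n^{-1/2}, & s>2m-r,\\ n^{-1/2}\log n, & s=2m-r,\\ n^{-(s-m)/(s-r)}, & m<s<2m-r.\end{cases}\tag{1}
$$

For a gradient sensor and a value simulator, any smoothness above two therefore gives the Monte Carlo rate in every dimension $d$.

Existing theory suggests a much worse answer. Surrogate error bounds pass through a global approximation of $f_*$ [3], which deteriorates with $d$. Under passive sampling ($r=0$), even the best estimators of integral functionals of derivatives need $s\ge 2m+d/4$ for the rate $n^{-1/2}$ [5–7]. We remove the term $d/4$ by placing runs in random clusters at many scales. We then answer the third question negatively: in high dimension, no kernel or non-adaptive design gives the GP surrogate evidence this rate.

**Notation** We write $H_k$ for the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and identify it with its dual. The torus is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and smooth means $C^\infty$. Differences are $\Delta_vw=w-w(\cdot+v)$. For random variables, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms. Constants $c,C>0$ do not depend on $n$ or $f_*$, and $\asymp$ denotes equality up to such constants for large $n$.

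## 2 Essential problem formulation

We start with one black box and one sensor, and normalize both noise variances to one.

**Exact model** The parameter $\theta\in\Theta$ has prior $p$. The measurement $y$ is $L_\theta(f_*)$ plus standard Gaussian noise, where the linear functionals $L_\theta$ are known. Put $l(u)=e^{-(y-u)^2/2}$. For a candidate black box $f$, the evidence and the posterior expectation of a summary $g$ are

$$
Z(f)=\int l(L_\theta f)\,dp,\qquad F_g(f)=\frac1{Z(f)}\int g(\theta)\,l(L_\theta f)\,dp .
$$

A simulator run queries a functional $\lambda_i$ from a family $\Lambda$. It returns $\bar y_i=\lambda_i(f_*)+\epsilon_i$, with fresh noise $\epsilon_i\sim\mathcal N(0,1)$. An *adaptive* design chooses queries using earlier outputs and a random seed. A *non-adaptive* design uses only the seed, and a *fixed* design uses neither.

**Approximate model** Under a prior $\mathcal{GP}(0,k)$, let $\mu_\theta$ and $K_\theta$ be the mean and variance of $L_\theta f$ given the runs. The surrogate of [1] has likelihood and evidence

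$$
l_n(\theta)=(1+K_\theta)^{-1/2}\exp\Big(-\frac{(y-\mu_\theta)^2}{2(1+K_\theta)}\Big),\qquad Z_n=\int l_n\,dp. \tag{2}
$$

**Simulation cost problem** For a class $\mathcal F$ of black boxes and $n\ge2$, we study

$$
R_n(g)=\inf\ \sup_{f_*\in\mathcal F}\|\hat F-F_g(f_*)\|_2 .
$$

The infimum is over all adaptive designs with at most $n$ runs and all estimators $\hat F$. Both may depend on $p$, $y$ and $g$.

## 3 Results

We first treat derivative observations, then the limits of GP surrogates, and then arbitrary kernels. Proofs are in the appendix.

**Assumption 3.1.** *$\Theta=\mathbb T^d$ and $L_\theta f=(Lf)(\theta)$, where $L$ is a partial derivative of order $m\ge0$. The family $\Lambda$ consists of all $f\mapsto\partial^\alpha f(x)$ with $x\in\mathbb T^d$ and $|\alpha|\le r$, where $0\le r\le m$.*

Fix $s>m$ and put
$$\beta=s-m,\qquad q=m-r,\qquad \nu=\lfloor\beta\rfloor+1 .$$

**Assumption 3.2.** *$\mathcal F=\mathcal F_s$ is the set of $f\in C^m(\mathbb T^d)$ with $|\partial^\alpha f|\le1$ and $|\Delta_v^\nu\partial^\alpha f|\le|v|^\beta$ for all $|\alpha|\le m$ and $v\in\mathbb R^d$.*

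This is a ball of the Hölder–Zygmund space of order $s$, which is the usual Hölder space for non-integer $s$. No RKHS condition is imposed, and $s$ may be far below $d/2$. The key intermediate result concerns general integral functionals.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, there is a non-adaptive design of at most $n$ runs with the following property. For every $\Phi(\theta,u)$ whose partial derivatives of orders $0,\dots,\nu+1$ are continuous and bounded by one, there is an estimator $\hat T$ with*
$$
\sup_{f_*\in\mathcal F_s}\Big\|\hat T-\int\Phi(\theta,L_\theta f_*)\,d\theta\Big\|_2\le C_s\,d^{\,C_s}\rho_n ,
$$
*where $C_s$ depends only on $s$.*

The main theorem shows that this rate is exact for each individual smooth inference problem.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $p$ be a smooth positive density, and let $y\in\mathbb R$.*

*(a) For every smooth non-constant $g$, we have $R_n(g)\asymp\rho_n$.*

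*(b) If $r<m$, then over measurable summaries,*
$$\sup_{|g|\le1}R_n(g)\asymp n^{-(s-m)/(2(s-r))}.$$

*In each case the rate is attained by a non-adaptive design that does not depend on $p$, $y$ or $g$.*

Thus the runs can be made in parallel, before the real data arrive, and sequential design improves only constants. The next result shows that fixed designs and GP surrogates lose polynomial factors.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $n$ be large.*

*(a) In the setting of Theorem 3.1(a), every estimator on a fixed design has worst-case error at least $c\,n^{-2(s-m)/d}$.*

*(b) Let $p$ be uniform and $y=0$. For every non-adaptive design and every kernel for which (2) is defined,*
$$
\sup_{f_*\in\mathcal F_s}\|Z_n-Z(f_*)\|_2\ge \frac{c\,n^{-\gamma}}{\log n},\qquad \gamma=\frac{d+4(s-m)}{3d+4(s-r)} .
$$
*The kernel may depend on $n$ and on the realized design. More generally, the bound holds whenever $\mu_\theta$ is linear in the outputs and $K_\theta\ge0$ does not depend on them.*

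The exponent $\gamma$ tends to $1/3$ as $d\to\infty$. It is below the optimal exponent whenever $(3m-r)/2<s<2m-r+d/4$. For example, take a gradient sensor, a value simulator, $s=3$ and $d=100$. The optimal rate is $n^{-1/2}$, the GP evidence is slower than $n^{-0.35}$, and fixed designs cannot beat $n^{-0.04}$.

Part (b) also limits model comparison. If a null model $L_\theta=0$ has prior probability $1/2$, its posterior probability is $1/(1+Z)$. The surrogate misses this value by at least $|Z_n-Z|/4$.

Finally, we return to the generality of [1]. Define
$$
\kappa_n=\sup_\theta\ \inf_{\lambda_1,\dots,\lambda_n\in\Lambda}K_\theta^{1/2}.
$$
This is the GP standard deviation of the hardest *single* sensor reading when all $n$ runs are devoted to it.

**Theorem 3.3.** *Let $\mathcal F$ be the unit ball of a separable RKHS $H_k$. Let $\Lambda\neq\emptyset$ and all $L_\theta$ lie in the dual unit ball, with $\theta\mapsto L_\theta$ measurable. Then $R_n(g)\le C\kappa_n$ for every prior and every measurable $|g|\le1$. If $y\ne0$ and some $L_{\theta_0}=0$, then*
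$$
c\,\kappa_n\le\sup_{p,\ |g|\le1}R_n(g)\le C\kappa_n .
$$
*The constants depend only on $y$.*

A posterior expectation involves all the sensor readings, yet it is no harder than one of them. In the second setting of the theorem, $\kappa_n\to0$ is necessary and sufficient for uniform consistency. If every sensor can itself be simulated, then $\kappa_n\le n^{-1/2}$ for every kernel.

## 4 Extended model

The upper bound extends to several black boxes, sensor arrays and nonlinear sensors. Let $\theta\in\mathbb T^d$ and consider $M$ responses
$$
u_i(\theta)=\partial^{\alpha_i}f_i(\pi_i\theta+b_i),\qquad |\alpha_i|\le m .
$$
Here $\pi_i$ selects a subset of the coordinates and $b_i$ is a known offset. The black boxes $f_i$ need not be distinct. Each lies in $\mathcal F_s$ on its own torus and has a simulator of order $r$. The likelihood is any smooth positive function $l(\theta,u)$ of $\theta$ and $u=(u_1,\dots,u_M)$.

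**Theorem 4.1.** *In this model, Proposition 3.1 holds for $\int\Phi(\theta,u(\theta))\,d\theta$, with error bound $C_s(dM)^{C_s}\rho_n$. For every smooth positive prior, the same design gives the evidence, the posterior entropy and the posterior expectation of each smooth summary with error $O(\rho_n)$.*

## 5 Some comments on the result

The rate (1) assumes known smoothness and a periodic domain. We hold the likelihood fixed and do not treat vanishing measurement noise. We do not claim that $\gamma$ is attained by some GP. Theorem 3.2(b) concerns the evidence, and it does not cover kernels or designs chosen from the simulator outputs.

Chen and Fisher [1] prove consistency without rates for $f_*\in H_k$, and leave nonlinear sensors open. Stuart and Teckentrup [3] give Hellinger bounds for direct, noise-free runs. Holzmüller and Bach [8] and Cai and Scarlett [9] give upper and lower query bounds for normalizing constants, the latter with noise. Both correct a surrogate by Monte Carlo. In both, the simulator evaluates the function in the exponent directly, so the transition in (1) does not arise.

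The closest statistical results are those of Bickel and Ritov [5], Donoho and Nussbaum [6], and Birgé and Massart [7]. They concern passive observations, where the lower bound is $n^{-4(s-m)/(4s+d)}$ below the threshold. Dimension-free exponents for designed queries are known in strongly convex optimization [10], where information is needed near a single point. For minimizing a derivative under smoothness alone, Paquier et al. [11] show that design does not improve the passive rate.

Our estimator combines multilevel Monte Carlo [12, 13], derivative estimation by random perturbation [10], and the small bias of twicing kernels [14]. The added step uses the twicing factorization to square the size of each random level difference as well as its mean. Theorem 3.3 combines a classical one-step correction with duality in the style of Elfving [15] and Donoho [16], and with Maurey's sampling argument [17].

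## A Background on testing, ratios and smoothness

We use three standard facts. For the first, see also [18, Chapter 2].

**Observation A.1.** *Let $T$ be a real functional on $\mathcal F$. Suppose two priors on $\mathcal F$ give laws of the simulation record within total variation $1/2$. Suppose that under prior $i\in\{0,1\}$, $|T-t_i|\le|t_1-t_0|/4$ with probability at least $0.9$. Then every estimator of $T$ has worst-case error at least $c|t_1-t_0|$.*

*In particular, if $f,f'\in\mathcal F$ and $\sup_\Lambda|\lambda(f-f')|\le n^{-1/2}$, the error is at least $c|T(f)-T(f')|$ for every adaptive design.*

*Proof.* Choosing the $t_i$ nearest to the estimate is a test, and it errs with probability at least $1/4$ under one of the priors. Under that prior, the estimation error is at least $|t_1-t_0|/4$ with probability at least $0.15$. In the special case, the chain rule bounds the KL-divergence by $1/2$, and Pinsker's inequality applies. ∎

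**Observation A.2.** *Let $Z>0$ and $|I|\le Z$. Clip $\hat I/\hat Z$ to $[-1,1]$, using $0$ if $\hat Z\le0$. The result is within $4(|\hat I-I|+|\hat Z-Z|)/Z$ of $I/Z$.*

*Proof.* If $|\hat Z-Z|\le Z/2$, subtract the two fractions. Otherwise use that the error is at most $2$. ∎

**Observation A.3.** *In the setting of Theorem 4.1, the function $A(\theta)=\nabla_u\Phi(\theta,u(\theta))$ satisfies $|\Delta_v^\nu A|\le C|v|^\beta$, with $C\le C_s(dM)^{C_s}$.*

*Proof.* Since $A$ is bounded, assume $0<t=|v|\le1$. Restrict all functions to a line in direction $v$, parameterized by arc length. Let $U$ be a sum of $\nu$ independent uniform variables on $[0,1]$, and put $w=u-\mathbb E\Delta^\nu_{tU}u$. Then $|w-u|\le Ct^\beta$.

The function $w$ is a linear combination of the functions $\mathbb E\,u(\cdot+itU)$, $1\le i\le\nu$, whose $\nu$-th derivatives are $(-it)^{-\nu}\Delta^\nu_{it}u$. Hence $|w^{(\nu)}|\le Ct^{\beta-\nu}$. The Landau–Kolmogorov inequality gives
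$$\|w^{(j)}\|_\infty\le C\|w\|_\infty^{1-j/\nu}\|w^{(\nu)}\|_\infty^{j/\nu}\le Ct^{(\beta-\nu)j/\nu},\qquad 1\le j\le\nu.$$
By the chain rule, the $\nu$-th derivative of $\nabla_u\Phi(\cdot,w)$ along the line is at most $Ct^{\beta-\nu}$. Its $\nu$-th difference with step $t$ is therefore at most $Ct^\beta$. Replacing $w$ by $u$ changes that difference by at most $Ct^\beta$. All sums have polynomially many terms in $d$ and $M$. ∎

## B Estimator details

We construct the estimator for the extended model. In this section and in Steps 1–3 of C.1, every constant $C$ is at most $C_s(dM)^{C_s}$.

**Smoothing** Let $\zeta\sim\mathcal N(0,I_d)$ and $G_tw(\theta)=\mathbb E\,w(\theta+t\zeta)$. For $h_j=2^{-j}$, $j\ge0$, define
$$
P_j=I-\mathbb E\,\Delta^\nu_{h_j\zeta}=\sum_{i=1}^\nu(-1)^{i+1}\binom\nu iG_{ih_j},\qquad Q_j=I-(I-P_j)^2 .
$$
These operators commute and are self-adjoint on $L^2(\mathbb T^d)$. Each is a combination of at most $C_s$ operators $G_t$, with $t\ge h_j$ and coefficients bounded by $C_s$. Assumption 3.2 gives $|P_ju-u|+|Q_ju-u|\le Ch_j^\beta$.

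**Readings** Split $\alpha_i=\alpha'+\alpha''$ with $|\alpha'|\le r$ and $|\alpha''|\le q$. Gaussian integration by parts gives
$$
G_tu_i(\theta)=t^{-|\alpha''|}\,\mathbb E\big[\mathrm{He}_{\alpha''}(\pi_i\zeta)\,\partial^{\alpha'}f_i(\pi_i(\theta+t\zeta)+b_i)\big],
$$
where $\mathrm{He}_{\alpha''}$ is the Hermite polynomial. For $t\ge h_j$, one run therefore gives an unbiased estimate of $G_tu_i(\theta)$ with $L^4$ norm at most $Ch_j^{-q}$. Averaging $\lceil h_j^{-2(\beta+q)}\rceil$ independent copies reduces the centered $L^4$ norm to $Ch_j^\beta$.

Combining such averages gives random vectors $U_j(\theta)$ and $V_j(\theta)$, which we call *readings*. Each costs at most $Ch_j^{-2(\beta+q)}$ runs, and
$$
\mathbb EU_j=Q_ju,\qquad \mathbb EV_j=P_ju,\qquad \|U_j(\theta)-u(\theta)\|_4+\|V_j(\theta)-u(\theta)\|_4\le Ch_j^\beta. \tag{3}
$$

**Levels** Write $\hat A_j(\theta)=\nabla_u\Phi(\theta,U_j(\theta))$, where every evaluation uses a fresh independent reading. Draw $X$ uniformly on $\mathbb T^d$ and an independent $\zeta$. Take conditionally independent readings $U_j,U_{j-1},V_j,V_{j-1}$ at $X$. Put $Y_0=\Phi(X,U_0)$ and, for $j\ge1$,
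$$
\begin{aligned}
Y_j={}&\Phi(X,U_j)-\Phi(X,U_{j-1})-\hat A_j(X)\cdot(U_j-U_{j-1})\\
&+\big[\Delta^\nu_{h_j\zeta}\hat A_j(X)+\Delta^\nu_{h_{j-1}\zeta}\hat A_j(X)\big]\cdot(V_j-V_{j-1}).
\end{aligned}\tag{4}
$$
The first line removes the linear part of the level difference. The second line restores its mean as a product of two small factors.

Given $N\ge2$, let $J$ be the largest integer with $2^{2(\beta+q)J}\le N$, and set
$$
W=\sum_{j=0}^J2^{(q-\beta)j},\qquad N_j=\big\lceil N\,2^{-(3\beta+q)j}/W\big\rceil .
$$
The estimator $\hat T$ is the sum over $j\le J$ of averages of $N_j$ copies of $Y_j$, all independent. Its queries depend neither on $\Phi$ nor on any output.

## C Proofs

### C.1 Proof of Theorem 4.1, Proposition 3.1 and the upper bounds in Theorem 3.1

*Proof.* Overview: Steps 1–3 bound the error of $\hat T$ for $T=\int\Phi(\theta,u(\theta))\,d\theta$. Proposition 3.1 is the case $M=1$. Step 4 treats posterior summaries.

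**Step 1** Let $t_j=\int\mathbb E\,\Phi(\theta,U_j(\theta))\,d\theta$. By Taylor's theorem, (3) and self-adjointness,
$$
t_j-T=\int A\cdot(Q_ju-u)+O(h_j^{2\beta})=-\int(I-P_j)A\cdot(I-P_j)u+O(h_j^{2\beta}).
$$
Observation A.3 gives $|(I-P_j)A|\le Ch_j^\beta$. Hence $|t_j-T|\le Ch_j^{2\beta}$.

**Step 2** We show that, for $j\ge1$,
$$
\mathbb EY_j=t_j-t_{j-1},\qquad \|Y_j\|_2\le Ch_j^{2\beta}. \tag{5}
$$
Let $\bar A_j(\theta)=\mathbb E\hat A_j(\theta)$. Conditional independence gives
$$
\mathbb EY_j=t_j-t_{j-1}-\int\bar A_j\cdot(Q_j-Q_{j-1})u+\int(2I-P_j-P_{j-1})\bar A_j\cdot(P_j-P_{j-1})u .
$$
The two integrals cancel by self-adjointness, because
$$Q_j-Q_{j-1}=(2I-P_j-P_{j-1})(P_j-P_{j-1}).$$

Expanded around $u(X)$, the first line of (4) equals
$$
(A-\hat A_j)(X)\cdot(U_j-U_{j-1})+O\big(|U_j-u(X)|^2+|U_{j-1}-u(X)|^2\big).
$$
By (3), $\|\hat A_j(\theta)-A(\theta)\|_4\le Ch_j^\beta$ for each $\theta$. So the first line has $L^2$ norm at most $Ch_j^{2\beta}$. In the second line, write $\hat A_j=A+(\hat A_j-A)$. By Observation A.3 and (3), both factors have $L^4$ norm at most $Ch_j^\beta$. This proves (5). Also $\mathbb EY_0=t_0$ and $|Y_0|\le1$.

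**Step 3** The number of runs is at most $C\sum_jN_j2^{2(\beta+q)j}\le C'N$. By Steps 1 and 2,
$$
|\mathbb E\hat T-T|\le CN^{-\beta/(\beta+q)},\qquad \operatorname{Var}\hat T\le C\sum_j\frac{2^{-4\beta j}}{N_j}\le \frac{CW^2}N .
$$
The sum $W$ is of order $1$ if $\beta>q$, of order $\log N$ if $\beta=q$, and of order $N^{(q-\beta)/(2(\beta+q))}$ if $\beta<q$. Taking $N=n/C'$ gives error at most $C\rho_n$. If $n<2C'$, the estimate $0$ already satisfies this bound.

**Step 4** Apply the result to the functions $pl$, $gpl$ and $pl\log(pl)$, after rescaling them and cutting them off smoothly outside $u\in[-1,1]^M$. The evidence lies in a known compact subinterval of $(0,\infty)$, to which we clip its estimate. Observation A.2 then handles posterior expectations. The entropy equals $\log Z-Z^{-1}\int pl\log(pl)$, so it has the same rate.

For measurable $|g|\le1$ and $q\ge1$, the function $\Phi=gpl$ is bounded and Lipschitz in $u$. Replace (4) by $\Phi(X,U_j)-\Phi(X,U_{j-1})$, which has $L^2$ norm at most $Ch_j^\beta$. Use $W=\sum_{j\le J}2^{qj}$ and $N_j=\lceil N2^{-(2\beta+q)j}/W\rceil$. The cost is again $O(N)$. The bias is $O(h_J^\beta)$ and the standard deviation is $O(W/\sqrt N)$. Both are $O(N^{-\beta/(2(\beta+q))})$, and Observation A.2 finishes the proof. ∎

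### C.2 Proof of the lower bounds in Theorem 3.1

*Proof.* Overview: Step 1 reduces the posterior expectation to a quadratic form. Step 2 treats every case except $s=2m-r$ in part (a). Step 3 proves the logarithmic factor in that case.

**Step 1** Fix a smooth non-constant $g$. Let $f_0\in\frac12\mathcal F_s$ be a small nonzero multiple of $\sin(2\pi\sum_ix_i)$. Put $u_0=Lf_0$ and $g_0=g-F_g(f_0)$. The functions $l'$ and $l''$ have finitely many zeros, and the level sets of $u_0$ are nowhere dense. So there is a dyadic cube $\mathcal Q$ on which $g_0$, $l'(u_0)$ and $l''(u_0)$ are bounded away from zero. Replacing $g$ by $-g$ if needed,
$$
\chi:=\frac{g_0\,p\,l''(u_0)}{2Z(f_0)}\ge c\quad\text{on }\mathcal Q .
$$

Choose a smooth $\psi\ne0$, compactly supported in $(0,1)^d$, whose moments of degree at most $2\beta$ vanish. A high derivative of a bump function will do. Compact support implies $L\psi\ne0$. For a half-open dyadic cell $\sigma$ with corner $x_\sigma$ and side $h$, put
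$$\psi_\sigma(x)=h^s\psi((x-x_\sigma)/h).$$
Then $|\lambda(\psi_\sigma)|\le Ch^{\beta+q}$ for all $\lambda\in\Lambda$, and $\lambda(\psi_\sigma)=0$ for queries outside $\sigma$.

Consider a finite sum $f=\sum\xi_\sigma\psi_\sigma$ with $|\xi_\sigma|\le1$. For $|\alpha|\le m$, the cells of side $h$ contribute at most $Ch^\beta$ to $|\partial^\alpha f|$. They contribute at most $Ch^\beta\min(1,|v|/h)^\nu$ to $|\Delta^\nu_v\partial^\alpha f|$. Since $\nu>\beta>0$, these bounds sum over dyadic $h$ to $C$ and $C|v|^\beta$. After scaling $\psi$ down, every such $f$ lies in $\frac12\mathcal F_s$.

Let $H$ be the largest side used, so that $|Lf|\le CH^\beta$. The vanishing moments give $\int\chi_1Lf=O(H^{3\beta})$ for each fixed smooth $\chi_1$. Taylor expansion now yields $Z(f_0+f)=Z(f_0)+O(H^{2\beta})$. Since $\int g_0\,p\,l(u_0)=0$, it also yields
$$
F_g(f_0+f)-F_g(f_0)=\frac{\int g_0\,p\,l(u_0+Lf)}{Z(f_0+f)}=\int\chi\,(Lf)^2+O(H^{3\beta}). \tag{6}
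$$

**Step 2** Let $f_h$ be the sum of $\psi_\sigma$ over all cells of side $h$ in $\mathcal Q$. For small $h$, (6) is at least $ch^{2\beta}$. Choose $h^{\beta+q}\asymp n^{-1/2}$, small enough that $\sup_\Lambda|\lambda(f_h)|\le n^{-1/2}$. Observation A.1 gives $R_n(g)\ge cn^{-\beta/(\beta+q)}$.

For the same $h$, the posteriors under $f_0$ and $f_0+f_h$ are at $L^1$ distance
$$Z(f_0)^{-1}\int p\,|l'(u_0)Lf_h|+O(h^{2\beta})\ge ch^\beta .$$
Taking the sign of their difference as the summary proves part (b).

Next, fix a small $h$ independently of $n$. The smooth function $t\mapsto F_g(f_0+tf_h)$ is non-constant on $[0,1]$, so its derivative is bounded away from zero on a subinterval. Applying Observation A.1 to two points of that subinterval at distance $cn^{-1/2}$ gives $R_n(g)\ge cn^{-1/2}$.

**Step 3** Now let $\beta=q$, so that $q\ge1$. We hide a perturbation of size $n^{-1/2}$ at each of order $\log n$ scales.

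**Step 3a** Use all cells in $\mathcal Q$ whose sides $h$ satisfy
$$h^{2q+1/2}\le n^{-1/2}\le h^{2q}.$$
The number of these scales is of order $\log n$. Let the $\xi_\sigma\in\{-1,0,1\}$ be independent and symmetric, and take $f_*=f_0+\sum\xi_\sigma\psi_\sigma$. Under prior $0$, $\Pr(\xi_\sigma\ne0)=1/2$. Under prior $1$,
$$\Pr(\xi_\sigma\ne0)=1/2+\delta_\sigma,\qquad \delta_\sigma=\delta\, n^{-1/2}h_\sigma^{-2q}.$$
Here $h_\sigma$ is the side of $\sigma$, and the constant $\delta\le1/4$ is chosen below.

The quadratic term of (6) is $\sum\Gamma_{\sigma\sigma'}\xi_\sigma\xi_{\sigma'}$, where $\Gamma_{\sigma\sigma'}=\int\chi\,L\psi_\sigma L\psi_{\sigma'}$. Since $\Gamma_{\sigma\sigma}\ge ch_\sigma^{2q+d}$, its means under the two priors differ by
$$\sum_\sigma\delta_\sigma\Gamma_{\sigma\sigma}\ge c\,\delta\,n^{-1/2}\log n .$$
Under either prior, its variance is at most
$$2\sum\Gamma_{\sigma\sigma'}^2\le2\max|\Gamma_{\sigma\sigma'}|\sum|\Gamma_{\sigma\sigma'}|\le CH^{2q+d}H^{2q}\le C/n .$$
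The remainder in (6) is $O(H^{3q})=O(n^{-1/2})$. By Chebyshev's inequality and Observation A.1, it remains to show that the two priors give records within total variation $1/2$.

**Step 3b** We pass to a more informative simulator. Queries outside $\mathcal Q$ carry no information about $\xi$ and are answered as before. Consider a query $\lambda$ at $x\in\mathcal Q$. For each scale $h$, let $\sigma(h)$ be the cell of side $h$ containing $x$. Let $N_h$ count the queries made in that cell so far, including this one. Put
$$z_h=h^{4q}N_h,\qquad \omega_h=\tfrac14\min(z_h,1/z_h)^{1/4}.$$
The cells are nested, so $z_{h/2}\le z_h/16$. Summing two geometric series gives
$$\sum_h\omega_h\le1. \tag{7}$$

The new simulator returns, separately for every scale, $\xi_{\sigma(h)}\lambda(\psi_{\sigma(h)})$ plus independent $\mathcal N(0,\omega_h)$ noise. Adding these outputs, $\lambda(f_0)$, and fresh noise of variance $1-\sum\omega_h$ reproduces the original simulator. It therefore suffices to compare the laws $\mathbb P_0,\mathbb P_1$ of the new record.

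For a cell $\sigma$, let $b_i$, $\omega_{\sigma,i}$ and $O_i$ be the value $\lambda(\psi_\sigma)$, the noise variance and the output at its $i$-th visit. Define
$$
\tau_\sigma=\sum_i\frac{b_i^2}{\omega_{\sigma,i}},\qquad X_\sigma=\sum_i\frac{b_iO_i}{\omega_{\sigma,i}},\qquad E_\sigma=e^{-\tau_\sigma/2}\cosh X_\sigma,\qquad S_\sigma=2\,\frac{E_\sigma-1}{E_\sigma+1}.
$$
Queries and variances are determined by the seed and the past record. Hence the likelihood of $\xi$ relative to $\xi=0$ is $\prod_\sigma\exp(\xi_\sigma X_\sigma-\xi_\sigma^2\tau_\sigma/2)$. Averaging over the two product priors gives
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_\sigma(1+\delta_\sigma S_\sigma).$$
Each factor is itself the likelihood ratio for changing the prior of one cell, so $\mathbb E_0S_\sigma=0$. Since $|\delta_\sigma S_\sigma|\le1/2$ and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}[\mathbb P_0\,\|\,\mathbb P_1]\le\sum_\sigma\delta_\sigma^2\,\mathbb E_0S_\sigma^2. \tag{8}$$

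**Step 3c** We have $|S_\sigma|\le\min(2,|\log E_\sigma|)$ and $|\log E_\sigma|\le(\tau_\sigma+X_\sigma^2)/2$. Given $\xi$, write $X_\sigma=\xi_\sigma\tau_\sigma+B$. Here $B$ is the final value of a martingale with conditionally Gaussian increments and total conditional variance $\tau_\sigma$.

Stop this martingale just before its accumulated conditional variance would exceed one. This is a stopping time, because the variances are predictable. Call the stopped value $B'$ and its increments $d_i$. The martingale Rosenthal inequality [19] states that
$$\mathbb E(B')^4\le C\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\text{past}]\Big)^2+C\sum_i\mathbb Ed_i^4 .$$
For conditionally Gaussian increments, the right side is at most $C\,\mathbb E\min(1,\tau_\sigma^2)$. Since $B=B'$ on $\{\tau_\sigma\le1\}$,
$$\mathbb E_0S_\sigma^2\le C\,\mathbb E_0\min(1,\tau_\sigma^2). \tag{9}$$

Suppose $\sigma$ has side $h$ and is visited $N$ times, and let $z=h^{4q}N$. If $z\le1$, then $|b_i|\le Ch^{2q}$ gives
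$$\tau_\sigma\le Ch^{4q}\sum_{i\le N}(h^{4q}i)^{-1/4}\le Cz^{3/4},\qquad\text{while}\qquad h^{4q}\sum_i\omega_{\sigma,i}\ge cz^{5/4}.$$
If $z>1$, the first $h^{-4q}$ visits already give $h^{4q}\sum_i\omega_{\sigma,i}\ge c$. In both cases,
$$\min(1,\tau_\sigma^2)\le Ch^{4q}\sum_i\omega_{\sigma,i}. \tag{10}$$
Combining (8)–(10), and then applying (7) to each query,
$$\mathrm{KL}[\mathbb P_0\,\|\,\mathbb P_1]\le\frac{C\delta^2}n\,\mathbb E_0\sum_\sigma\sum_i\omega_{\sigma,i}\le C\delta^2 .$$
For a small constant $\delta$, Pinsker's inequality bounds the total variation by $1/2$. Thus $R_n(g)\ge cn^{-1/2}\log n$. ∎

### C.3 Proof of Theorem 3.2

*Proof.* Overview: Step 1 proves part (a). Steps 2–4 prove part (b) by showing that a linear surrogate cannot keep its bias, its variance and its number of runs small together.

**Step 1** Divide $\mathcal Q$ into at least $2n$ dyadic cells of side $h\asymp n^{-1/d}$. Let $f$ be the sum of $\psi_\sigma$ over the cells that contain no query. These are at least half of the cells. The black boxes $f_0$ and $f_0+f$ give the same law of the data, while (6) is at least $ch^{2\beta}$. Observation A.1 proves (a).

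**Step 2** Divide the whole torus into cells of dyadic side $h\asymp n^{-2/(3d+4\beta+4q)}$. Put
$$\eta=\frac{h^{2\beta}}{\log n},\qquad \varepsilon=\eta\,h^{d/2}\asymp\frac{n^{-\gamma}}{\log n}.$$
Suppose that the worst-case error of $Z_n$ is at most $\varepsilon$. We derive a contradiction for large $n$, with constants independent of the surrogate.

Let $\xi$ be a standard Gaussian vector and $f_\xi=\sum_\sigma\xi_\sigma\psi_\sigma/(4\sqrt{\log n})$. The supports are disjoint, so
$$Z(f_\xi)=h^d\sum_\sigma\int_{[0,1]^d}\exp\big(-\eta\,\xi_\sigma^2(L\psi)^2/32\big)\,dx .$$
Consequently,
$$\mathbb EZ(f_{\xi/2})-\mathbb EZ(f_\xi)\ge c\eta,\qquad \operatorname{Var}Z(f_\xi)\le C\eta^2h^d=C\varepsilon^2. \tag{11}$$

Both $f_\xi$ and $f_{\xi/2}$ lie in $\mathcal F_s$ except with probability $O(n^{-7})$, and $Z,Z_n\in[0,1]$. So the mean squared errors at the three black boxes $0$, $f_{\xi/2}$ and $f_\xi$, averaged over $\xi$, sum to at most $C\varepsilon^2$. Fix a value of the random seed for which this bound holds conditionally. The design, the variances $K_\theta$, and the coefficients in $\mu_\theta=\sum_ia_i(\theta)\bar y_i$ are now deterministic.

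**Step 3** Write $\varphi_b(x)=b^{-1/2}e^{-x^2/(2b)}$. Convolution with $\mathcal N(0,V)$ maps $\varphi_b$ to $\varphi_{b+V}$. Define the following functions of $\theta$:
$$V=\sum_ia_i^2,\qquad b=1+K_\theta+V,\qquad w_\sigma=\frac{\sum_ia_i\lambda_i(\psi_\sigma)}{4\sqrt{\log n}} .$$
Under $f_\xi$, the average of $Z_n$ over the simulator noise is $\bar Z(\xi)=\int\varphi_b(w\cdot\xi)\,d\theta$. Jensen's inequality, (11) and $\varepsilon=o(\eta)$ give
$$1-\bar Z(0)\le C\varepsilon,\qquad \mathbb E\bar Z(\xi/2)-\mathbb E\bar Z(\xi)\ge c\eta,\qquad \operatorname{Var}\bar Z(\xi)\le C\varepsilon^2. \tag{12}$$

Define
$$B_\sigma=\int w_\sigma^2\,(b+|w|^2)^{-3/2}\,d\theta .$$
Each bound in (12) constrains these numbers.

First, $\mathbb E\bar Z(t\xi)=\int(b+t^2|w|^2)^{-1/2}d\theta$, and $(b+x/4)^{-1/2}-(b+x)^{-1/2}\le3x(b+x)^{-3/2}$ for $x\ge0$. Hence
$$\sum_\sigma B_\sigma\ge c\eta. \tag{13}$$

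Second, Gaussian integration by parts gives $\mathbb E[(\xi_\sigma^2-1)\bar Z(\xi)]=-B_\sigma$. The variables $\xi_\sigma^2-1$ are centered and orthogonal, with variance $2$. By Bessel's inequality,
$$\sum_\sigma B_\sigma^2\le2\operatorname{Var}\bar Z(\xi)\le C\varepsilon^2. \tag{14}$$

Third, let $N_\sigma$ count the queries in $\sigma$. If $N_\sigma=0$ then $B_\sigma=0$, and we omit that cell. Otherwise, Cauchy–Schwarz gives $w_\sigma^2\le C\eta h^{2q}N_\sigma\sum_{i\text{ in }\sigma}a_i^2$. Since $Vb^{-3/2}\le1-1/b\le2(1-b^{-1/2})$,
$$\sum_\sigma\frac{B_\sigma}{N_\sigma}\le C\eta h^{2q}\,(1-\bar Z(0))\le C\eta h^{2q}\varepsilon. \tag{15}$$

**Step 4** Hölder's inequality and (13)–(15) give
$$
c\eta^3\le\Big(\sum B_\sigma\Big)^3\le\Big(\sum B_\sigma^2\Big)\Big(\sum\frac{B_\sigma}{N_\sigma}\Big)\Big(\sum N_\sigma\Big)\le C\eta^3\,h^{d+2q}\,\varepsilon\, n .
$$
By the choice of $h$, we have $h^{d+2q}\varepsilon n\asymp1/\log n$. This is a contradiction for large $n$. ∎

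### C.4 Proof of Theorem 3.3

*Proof.* Overview: Step 1 converts the best design for one sensor into a single randomized run. Step 2 fits a surrogate to such runs and corrects it. Step 3 proves the lower bound.

Write $\kappa=\kappa_n$ and $u_\theta=L_\theta f_*$. The GP variance is the error of the best linear predictor:
$$K_\theta=\min_{a\in\mathbb R^n}\Big\{\Big\|L_\theta-\sum_ia_i\lambda_i\Big\|^2+|a|^2\Big\}. \tag{16}$$
In particular $\|L_\theta\|\le\sqrt{n+1}\,\kappa$, so we may assume $\kappa>0$.

**Step 1** For each $\theta$, choose queries and coefficients that make the braces in (16) at most $4\kappa^2$. Taking the first suitable choice from a countable dense list makes the selection measurable. Let $a_+=\sum|a_i|\le2\sqrt n\,\kappa$. Draw an index $i$ with probability $|a_i|/a_+$, query $\lambda_i$ once, and put $Y=a_+\operatorname{sign}(a_i)\,\bar y$. If $a_+=0$, put $Y=0$. Then
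$$|\mathbb E[Y\mid\theta]-u_\theta|\le2\kappa,\qquad \mathbb E[Y^4\mid\theta]\le Cn^2\kappa^4. \tag{17}$$

**Step 2** Let $n'=\lfloor n/2\rfloor$, and draw $2n'$ independent pairs $(\theta_i,Y_i)$ with $\theta_i\sim p$. Define
$$S=\int L_\theta\otimes L_\theta\,dp,\qquad z=\frac1{n'}\sum_{i\le n'}Y_iL_{\theta_i},\qquad \hat f=(S+\kappa I)^{-1}z .$$
By (17), $e=z-Sf_*$ satisfies $\|\mathbb Ee\|\le2\kappa$. Expanding the fourth moment of the centered sum then gives $\mathbb E\|e\|^4\le C\kappa^4$.

Let $\hat u_\theta$ be $L_\theta\hat f$ clipped to $[-\|L_\theta\|,\|L_\theta\|]$. We have $\hat f-f_*=(S+\kappa I)^{-1}(e-\kappa f_*)$ and $\|S^{1/2}(S+\kappa I)^{-1}\|^2\le1/(4\kappa)$. Therefore
$$\mathcal E:=\int(\hat u_\theta-u_\theta)^2dp\le\frac{(\|e\|+\kappa)^2}{4\kappa},\qquad \|\mathcal E\|_2\le C\kappa .$$

Estimate $\int g\,l(u_\theta)\,dp$ by
$$\int g\,l(\hat u_\theta)\,dp+\frac1{n'}\sum_{i>n'}g(\theta_i)\,l'(\hat u_{\theta_i})\,(Y_i-\hat u_{\theta_i}).$$
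Condition on the first $n'$ pairs. By Taylor's theorem and (17), the bias is at most $C(\kappa+\mathcal E)$. By (17) and $|\hat u_\theta|\le\sqrt{n+1}\,\kappa$, the variance is at most $C\kappa^2$. So the error has $L^2$ norm at most $C\kappa$. Apply this to $g$ and to $1$. Observation A.2, with $Z\ge e^{-(|y|+1)^2/2}$, gives the upper bound.

**Step 3** Fix $\theta$ with $L_\theta\ne0$, and let $t=\frac13\inf_{\lambda_1,\dots,\lambda_n}K_\theta^{1/2}>0$. Let $\mathcal B$ be the unit ball and $\mathcal C$ the closed convex hull of $\Lambda\cup(-\Lambda)$. The set $t(\mathcal B+\sqrt n\,\mathcal C)$ is convex and weakly compact. We claim that it does not contain $L_\theta$.

Take any convex combination of signed queries, and sample $n$ of them independently from its weights. The mean squared distance between their average and the combination is at most $1/n$, so some realization is within $n^{-1/2}$. If $L_\theta$ belonged to the set, coefficients $a_i=\pm t/\sqrt n$ in (16) would therefore give $\inf K_\theta\le(2t)^2+t^2$. This contradicts $\inf K_\theta=9t^2$ and proves the claim.

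By the separation theorem and rescaling, there is $f\in H_k$ with
$$\|f\|+\sqrt n\,\sup_\Lambda|\lambda(f)|=1,\qquad |L_\theta f|>t .$$
Choose its sign so that $u=L_\theta f$ satisfies $yu<0$. Let $p$ be uniform on $\{\theta_0,\theta\}$, and let $g$ be the indicator of $\theta$. Then $F_g(0)=1/2$, while $F_g(f)$ has log-odds $yu-u^2/2\le-|y|t$. Since $t\le1$, the two values differ by at least $ct$. Observation A.1 gives $R_n(g)\ge ct$. Taking the supremum over $\theta$ completes the proof. ∎
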